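# Synthesis Without Identification for Receptive Safety Specifications, from Random Shortest Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem, posed by Bloem, Chockler, Ebrahimi, Fisman and Riener, of learning a transducer contained in an unknown safety language $U$ from membership and conjecture queries. We show that this can be done in polynomial time for classes of targets that cannot be identified in polynomial time. We assume that $U$ is receptive, that is, a union of possibly conflicting implementations, and that the teacher refutes a wrong conjecture by a uniformly random shortest counterexample.

Our algorithm returns a transducer that is correct on all inputs. Its expected time is polynomial in the alphabet sizes, the counterexample length, and the *width* and *depth* of the inclusion order on the residuals of $U$. The number of states of the transducer is at most the width. Width and depth never exceed the number of residuals, can be exponentially smaller, and can be finite when $U$ is not regular. Adversarial counterexamples suffice if conjectures may carry parity assumptions on the input.

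## 1 Introduction

Reactive synthesis builds a correct system from a formal specification, but a complete specification is often unavailable. Bloem et al. [4] proposed to replace it by a teacher. The learner asks whether a behavior is allowed, and whether a conjectured transducer has only allowed behaviors. The target $U$ may contain many conflicting implementations, and any transducer contained in $U$ is an acceptable answer. They bound the cost of their algorithm by a polynomial in a rank of the target, an incompatibility measure, and the counterexample length.

One reason to ask only for a contained transducer is that it may be far simpler than the target. A bound in terms of the rank does not reflect this, since a rank is what Angluin's $L^*$ pays to identify a whole language [1]. Bloem et al. observe that their algorithm terminates on a non-regular example, but their bound does not apply to it. Other learning approaches to safety games infer an automaton for a winning set of a given game [16, 18], or use well-quasi-orders to guarantee convergence [15]. This leaves a basic question: *can one synthesize from queries in polynomial time when the target is too complex to be learned?*

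The theory of games suggests what the cost should depend on. Order the histories by inclusion of their residuals. Colcombet, Fijalkow and Horn [8] proved that the *width* of this order is exactly the memory that a safety objective requires on arenas of finite degree. When the order is known, antichain algorithms such as [10] store only its minimal elements. Their number of iterations is bounded by the length of certain bad sequences, which we call the *depth*.

We show that these two measures suffice even when the order is unknown. Suppose that $U$ is a union of implementations, and that counterexamples are drawn uniformly among the shortest ones. Then a contained transducer can be found in expected time polynomial in the width, the depth, the counterexample length and the alphabet sizes (Theorem 4.8). Neither the rank nor the amount of conflict enters the bound. We know of no earlier polynomial bound for this problem that is independent of the size of an automaton for the target. Our assumptions differ from those of [4]: we need receptiveness and a random teacher, but only concrete membership queries.

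The main obstacle is that the learner cannot compare two residuals. It can only find, possibly much later, a suffix that refutes a comparison it relied on. Each refutation may expose a smaller residual, and chains of residuals can be exponentially long. We therefore descend along these chains by *sampling*, so that each step halves what remains of a chain with constant probability. The words to be sampled can be exponentially rare. Our main technical step finds them by repeatedly halving the set of errors of a transducer, while adding only polynomially many states each time.

Several ingredients come from earlier work. Tables ordered by row inclusion appear in [4, 5], and we process counterexamples in the manner of Rivest and Schapire [20]. Random counterexamples were studied in [3, 6, 12]; Głuch and Urbanke [12] use them to reduce the error exponentially fast by majority votes. Rounding along a monotone order is used for branching programs in [13, 17]. We also borrow value iteration on sampled points [19], optimistic planning [14], and Clarkson's sampling of violated constraints [7].

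**An illustrative example.** Consider an arbiter that runs on a battery. The hidden monitor has $n$ control states and a real register holding the charge. The control state and the current input and output determine the next control state, and a non-decreasing function to be applied to the charge. The charge must never be negative, and the monitor is reset every $T$ steps. The target consists of the behaviors of all correct arbiters, and we assume that one exists.

The minimal automaton may have to distinguish exponentially many charges. However, two histories with the same control state and the same position in the period are comparable, because more charge never hurts. So the width is at most $nT$, and the reset makes the depth at most $T$. With the teacher above, our algorithm finds a correct arbiter in expected time polynomial in $n$, $T$ and the alphabet sizes, whatever the update functions are.

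**Outline.** Section 2 gives definitions and Section 3 the algorithm. Section 4 proves its correctness and complexity. Section 5 gives lower bounds, and Section 6 discusses what remains open.

## 2 Definitions and Notations

Fix finite input and output alphabets $\Sigma$ and $\Gamma$. A *bi-word* is a finite word over $\Sigma\times\Gamma$. We write $x[i..j]$ for an infix of $x$, and $x[..s]$ for its prefix of length $\min(s,|x|)$.

### Receptive Targets

A *target* is a non-empty prefix-closed set $U$ of bi-words. The *residual* of $u$ is $u^{-1}U=\{z: uz\in U\}$. We write $u\sqsubseteq u'$ if $u^{-1}U\subseteq u'^{-1}U$. The *rank* of $U$ is its number of non-empty residuals. (A variant on input words is used in [4].)

The target is *receptive* if for all $u\in U$ and $\sigma\in\Sigma$ there is $\gamma\in\Gamma$ with $u(\sigma,\gamma)\in U$. A *strategy* assigns an output to every non-empty input word, and we identify it with its set of finite traces. A target is receptive exactly when it is a union of strategies. This is the situation that motivates [4], where behaviors come from a collection of black boxes.

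**Claim 2.1.** *Let $V$ be a target that contains a strategy, and let $U$ be the union of the strategies contained in $V$. For $u,u'\in U$, if $u^{-1}V\subseteq u'^{-1}V$ then $u^{-1}U\subseteq u'^{-1}U$.*

*Proof.* For $u\in U$, the residual $u^{-1}U$ is the union of the strategies contained in $u^{-1}V$. One inclusion follows by restricting a strategy to the subtree below $u$. The other follows by grafting a strategy onto one that passes through $u$. ∎

So every realizable safety specification has a receptive version with the same implementations and no fewer comparabilities. A teacher for that version reports a violation as soon as the environment can force one.

### Transducers

A *transducer* $G$ is a deterministic Mealy machine. It has $|G|$ states, and $G(v)$ is its trace on the input word $v$. Moving outputs to states, as in [4], costs a factor $|\Gamma|$ and one extra state. A *partial transducer* may have undefined transitions. The *union* $G\cup H$ is the non-deterministic transducer whose traces are those of $G$ and those of $H$.

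For a possibly partial transducer $P$, let $\tau(P)$ be the least length of a trace outside $U$, or $\infty$ if there is none. Let $X(P)$ be the set of input words of length $\tau(P)$ on which $P$ has such a trace. The same notation applies to unions. We seek a transducer $S$ with $\tau(S)=\infty$.

We use Dilworth's theorem [9]: a finite preordered set whose antichains have at most $W$ elements is a disjoint union of at most $W$ chains.

## 3 The Learning Algorithm

### 3.1 Setting and Data Structures

**Queries.** The learner has two kinds of queries.

- A *membership query* asks whether a bi-word is in $U$.
- A *conjecture query* takes a transducer, or a union of two transducers, $S$. The answer is *true* if $\tau(S)=\infty$. Otherwise it is a uniformly random word of $X(S)$, drawn independently of earlier answers.

The learner is charged only for the letters of an answer that it reads. Partial transducers are never submitted to the teacher.

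**Observation table.** The learner first computes a *baseline* transducer $B$ that is safe for a bounded number of steps. Its table has a set $R$ of input words as rows, with $\epsilon\in R$, and a set $C$ of non-empty bi-words as columns. An input word $r$ *covers* an input word $v$ if
$$B(r)z\in U\ \Longrightarrow\ B(v)z\in U\qquad\text{for all } z\in C .$$
Covering is a preorder, and $B(r)\sqsubseteq B(v)$ implies that $r$ covers $v$. The table is *closed* if every $r\sigma$ with $r\in R$ and $\sigma\in\Sigma$ is covered by a row.

**Extracting a transducer.** From a closed table, take as states one row from each minimal class of the covering preorder on $R$. The initial state is any state that covers $\epsilon$. In state $b$, on input $\sigma$, the transducer emits the last output of $B(b\sigma)$ and moves to a state that covers $b\sigma$.

**Claim 3.1.** *Suppose $B(r\sigma)\in U$ for all $r\in R$ and $\sigma\in\Sigma$. From a counterexample to the extracted transducer one can compute a row $b$, a word $v\in\{\epsilon\}\cup R\Sigma$ that $b$ covers, and a column $z$ after whose addition $b$ no longer covers $v$. The column is no longer than the counterexample.*

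*Proof.* Let $x\notin U$ be the trace, with inputs $\sigma_1\dots\sigma_n$ and states $b_0,\dots,b_n$. Since $B(b_n)\in U$, there is a least $j$ such that $B(b_j)z\in U$ for $z=x[j+1..n]$. Put $v=\epsilon$ if $j=0$, and $v=b_{j-1}\sigma_j$ otherwise. Then $b_j$ covers $v$, and $B(v)z\notin U$ by the choice of $j$. As $B(v)\in U$, the word $z$ is non-empty. ∎

**Tasks.** Two parts of the algorithm reduce to the same auxiliary problem. A *task* consists of a horizon $T\ge1$, an output alphabet $\Delta$, and a *score*
$$c:(\Sigma\times\Delta)^T\to\{0,1,\infty\}$$
that the learner can evaluate. For words $x,y$ of the same length $j<T$, write $x\le_c y$ if $c(yz)\le c(xz)$ for all $z$ of length $T-j$. The task has *width at most $W$* if, for each $j<T$, the antichains of $\le_c$ have at most $W$ elements.

A transducer $G$ with outputs in $\Delta$ is *admissible* if none of its traces has score $\infty$. Its *errors* are
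$$F(G)=\{v\in\Sigma^T: c(G(v))=1\}.$$
An error $v$ is *stuck* if no change to the last output of $G(v)$ gives score $0$.

A *sampler* for the task takes two transducers $G,H$, possibly equal. If one of them is not admissible, it returns an input that shows this. Otherwise it returns a uniform element of the disjoint union $F(G)\sqcup F(H)$, or reports that this set is empty.

### 3.2 The Learning Algorithm

The learner runs Algorithm 1 for $k=1,2,\dots$, each time with a time limit polynomial in $k$, until a transducer is returned. The number $k$ is a guess for the measures of Section 4. A run is abandoned if some $B(r\sigma)$ is found to be outside $U$.

> **Algorithm 1: learn$(k)$.**
>
> 1. Let $B=\mathit{complete}(P_0,k)$, where $P_0$ has one state and no transitions. Let $R=\{\epsilon\}$ and $C=\emptyset$.
> 2. While some $v\in R\Sigma$ is covered by no row:
>    - For each row $r$, choose $z_r\in C$ with $B(r)z_r\in U$ and $B(v)z_r\notin U$.
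>    - Call $\mathit{descend}(B,t,(z_r)_{r\in R})$ for $t=1,\dots,|v|$, and add to $R$ the first word that is returned.
> 3. Extract a transducer $S$ and conjecture it. If the answer is *true*, return $S$. Otherwise add the column of Claim 3.1 and go to 2.

Step 2 does not add $v$ itself. It adds a random word that escapes all rows for the same reasons as $v$. Both *complete* and *descend* rely on the procedure *repair*, which we describe first.

#### Repairing a transducer

Fix a task of width at most $W$, and put
$$\beta=\lceil T\log_2|\Sigma|\rceil+1,\qquad K=400\,WT^2\beta .$$
Let $H$ be admissible, with $F=F(H)\ne\emptyset$. For $|v|\le T$, let $f(v)$ be the number of words in $F$ with prefix $v$. Thus $f(v)<2^\beta$.

Let $Y_0=\{\epsilon\}$. For each $1\le j<T$ independently, draw $K$ uniform words from $F$, and let $Y_j$ be the set of their prefixes of length $j$. The words in the sets $Y_j$ are *nodes*. An *edge* is a word $e=r\sigma$ with $r$ a node and $\sigma\in\Sigma$. Let $m$ be the number of edges.

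A *plan* $\pi$ declares each edge $e$ to be either an *exit* or a *jump* to a node in $Y_{|e|}$. Edges of length $T$ are always exits. The plan defines a transducer $G_\pi$ whose states are the nodes and the states of $H$. It starts in the node $\epsilon$. In node $r$, on input $\sigma$, it takes the edge $e=r\sigma$ as follows.

- If $|e|<T$, it emits the last output of $H(e)$. If $|e|=T$, it emits a letter $\gamma$ that minimizes $c(H(r)(\sigma,\gamma))$.
- If $e$ is a jump, it moves to the chosen node. If $e$ is an exit, it moves to the state that $H$ reaches on $e$, and behaves as $H$ from then on.

A jump from $e$ to $r$ is *sound* if $H(r)\le_c H(e)$. The learner cannot test soundness.

Let $n_\pi(e)$ be the number of input words of length $|e|$ on which the last transition of $G_\pi$ is $e$. Given weights $\lambda$ on the edges, the *$\lambda$-cost* of $\pi$ is $\sum n_\pi(e)\lambda(e)$, summed over the exits. A plan of least cost that uses only a given set of jumps is found by backward induction: a node is worth the sum of its edges, and an edge is worth the minimum of its weight and the values of its allowed targets.

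The *true weight* $\kappa(e)$ is $f(e)$ if $|e|<T$. If $|e|=T$, it is $1$ when $e$ is a stuck error of $H$ and $0$ otherwise. The learner does not know $f$.

Suppose that on $v\in\Sigma^T$ the transducer $G_\pi$ has trace $x$ and visits the nodes $r_0,\dots,r_{i-1}$ before its exit. Put
$$h_j=c\big(H(r_j)\,x[j+1..T]\big)\qquad(0\le j<i).$$
We say that $v$ *refutes* the $j$-th jump of this run if $h_{j-1}>h_j$.

**Claim 3.2.** *A refuted jump is not sound. Every input on which $G_\pi$ has score $\infty$ refutes a jump. At most $n_\pi(e)\kappa(e)$ errors of $G_\pi$ exit at $e$ without refuting a jump.*

*Proof.* If the $j$-th jump is taken at the edge $e_j$, then $H(r_{j-1})x[j]=H(e_j)$. So $h_{j-1}=c(H(e_j)x[j+1..T])$, which proves the first statement.

If $v$ refutes nothing, then $c(x)=h_0\le h_{i-1}$. Let $e$ be the exit, so $|e|=i$. If $i<T$, then $h_{i-1}$ is the score of $H$ on the input $e\,v[i+1..T]$. This score is finite, and it is $1$ for exactly $f(e)$ choices of $v[i+1..T]$. If $i=T$, then $h_{i-1}=\kappa(e)$. Both remaining statements follow. ∎

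> **Algorithm 2: improve$(H)$.**
>
> Draw the nodes. Set all weights $\lambda(e)$ to $0$ and allow all jumps. Repeat the following $m(K+\beta)+1$ times, and then report failure.
>
> 1. Find a plan $\pi$ of least $\lambda$-cost $\Lambda$ among those with allowed jumps. Let $G=G_\pi$.
> 2. If the sampler shows that $G$ is not admissible, forbid a refuted jump and start the next iteration.
> 3. Draw samples from $F(G)\sqcup F(H)$. If at most a quarter come from $F(G)$, return $G$.
> 4. Draw samples from $F(G)$. If one refutes a jump, forbid that jump. Otherwise let $\hat p(e)$ be the fraction of samples that exit at $e$. Choose an exit with
> $$\hat p(e)\ \ge\ \frac{n_\pi(e)\lambda(e)}{2\Lambda}+\frac1{2m},$$
> reading $0/0$ as $0$, and replace $\lambda(e)$ by $\max(1,2\lambda(e))$.

The exit in step 4 exists, since over all exits the left side sums to $1$ and the right side to at most $1$.

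Given an error bound $\delta$, the procedure $\mathit{repair}(H)$ calls *improve* up to $\lceil\log_2(2\beta/\delta)\rceil$ times. As soon as a call returns $G$, it replaces $H$ by $G$ and starts again. It returns $H$ when $F(H)$ is empty or all the calls fail.

#### Completing a partial transducer

Let $P$ be a partial transducer. For a bi-word $x$, let $\bar x$ be obtained by overwriting its outputs with those of $P$ for as long as $P$ is defined on the inputs of $x$. For a transducer $G$, a product construction gives $\bar G$ with $\bar G(v)=\overline{G(v)}$.

The $j$-th task has horizon $j$, output alphabet $\Gamma$, and score
$$c(x)=\begin{cases}0&\text{if }\bar x\in U,\\ 1&\text{if }\bar x\notin U\text{ and }\bar x[..j-1]\in U,\\ \infty&\text{otherwise.}\end{cases}$$
The procedure $\mathit{complete}(P,T)$ starts with any one-state $G$. For $j=1,\dots,T$ it replaces $G$ by $\mathit{repair}(G)$ for the $j$-th task, with $W=k(|P|+1)$. It stops early if errors remain, and returns $\hat P=\bar G$.

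The procedure $\mathit{probe}(P_1,P_2,T)$ uses this to simulate a conjecture query on partial transducers. It computes $\hat P_1$ and $\hat P_2$ and conjectures their union. If the answer is *true* or is longer than $T$, it returns *safe*. Otherwise it takes the answer $v$ and a uniform $i\in\{1,2\}$. It returns $(i,v)$ if $P_i(v)$ is defined and outside $U$, and repeats the query otherwise.

#### Descending

Let $B$ be a transducer with $\tau(B)>t\ge1$. Let $(z_a)_{a\in\Delta}$ be a non-empty family of non-empty bi-words, of length at most $L$. For $1\le s\le L$ put
$$Z_s=\{v\in\Sigma^t:\ B(v)\,z_a[..s]\notin U\text{ for all }a\in\Delta\}.$$
We want to sample from the first non-empty $Z_s$.

The $s$-th task has horizon $t$ and output alphabet $\Delta$. A trace with input $v$ and last output $a$ has score
$$\begin{cases}0&\text{if }B(v)z_a[..s]\in U,\\ 1&\text{if }B(v)z_a[..s]\notin U\text{ and }B(v)z_a[..s-1]\in U,\\ \infty&\text{otherwise.}\end{cases}$$
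In other words, a transducer tries to name a column that is safe after $B(v)$.

The procedure *descend* starts with any one-state $G$. For $s=1,\dots,L$ it replaces $G$ by $\mathit{repair}(G)$ for the $s$-th task, with $W=k|B|$. If errors remain, it samples from $F(G)$ until it finds a word of $Z_s$, and returns that word. If errors never remain, it returns *none*.

## 4 Correctness and Complexity

### The Width and Depth Measures

The *width* $w$ of $U$ is the largest size of a $\sqsubseteq$-antichain in $U$.

The *depth* $d$ is the largest length of a sequence $u_0,\dots,u_{d-1}$ in $U$ such that $|u_t|=t$, and $u_s\not\sqsubseteq u_t$ whenever $s<t$. The words need not extend one another. These are controlled bad sequences, in the sense of [11].

Finally, $\ell$ is the largest finite value of $\tau(S)$ over transducers with at most $w$ states, or $1$ if there is none. It bounds the counterexamples received in step 3 of Algorithm 1, and it depends only on $U$.

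**Claim 4.1.** *If $U$ has rank $n$, then $w,d\le n$ and $\ell\le wn$. If the residuals are well-quasi-ordered by inclusion, then $d$ is finite.*

*Proof.* The words in an antichain or a bad sequence have distinct residuals. The proper prefixes of a shortest counterexample give distinct pairs of a state and a residual. For the last statement, the sequences in the definition of $d$ form a finitely branching tree with no infinite branch, so König's lemma applies. ∎

For example, a monitor with $n$ control states and one counter that must stay non-negative, and is otherwise never tested, has width at most $n$ and finite depth. Its rank may be infinite. By Claim 2.1, the same bounds on width and depth hold for its receptive version. In the example of the introduction we have $\ell\le wT$, because a shortest counterexample starts each period in a different state of the transducer.

### Termination and Complexity Results

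Call a procedure *efficient* if, given $\delta>0$, it meets its specification except with probability $\delta$, in time polynomial in $\log(1/\delta)$, the alphabet sizes, the sizes of its arguments and its numerical parameters. For a sampling procedure, this means total variation distance at most $\delta$ from the specified distribution. Rejection sampling is cut off after $O(\log(1/\delta))$ trials.

The procedures are nested to constant depth, and each makes polynomially many calls. We may therefore divide $\delta$ among the calls and analyze each procedure as if its subroutines were exact.

We first show that a good plan is likely to exist. This is where the width is used.

**Lemma 4.2.** *Let $H$ be admissible for a task of width at most $W$, with $F=F(H)\neq\emptyset$. Suppose that at most $|F|/400$ errors are stuck. With probability at least $3/4$ over the nodes, some plan has only sound jumps and $\kappa$-cost at most $|F|/16$.*

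*Proof.* For $v\in\Sigma^T$, let $g_T(v)$ be $1$ if $v$ is a stuck error and $0$ otherwise. For $j=T-1,\dots,1$ and $v\in\Sigma^j$, define
$$b_j(v)=\sum_{\sigma\in\Sigma}g_{j+1}(v\sigma),$$
$$g_j(v)=\min\Big(\{f(v)\}\cup\{b_j(r): r\in Y_j,\ H(r)\le_c H(v)\}\Big).$$
Put $\Phi_j=\sum_{v\in\Sigma^j}g_j(v)$. This is the backward induction for sound jumps, extended to all words. So the least $\kappa$-cost of a sound plan is $\Phi_1$. We also have $g_j\le f$, $b_j\le f$ and $\sum_v b_j(v)=\Phi_{j+1}$.

Fix $1\le j<T$ and condition on $Y_{j+1},\dots,Y_{T-1}$. This fixes $b_j$. Let $v_1,\dots,v_K$ be the draws that form $Y_j$, and let $v_0$ be one more. They are independent, and each equals $v$ with probability $f(v)/|F|$. Hence
$$\mathbb E\,\frac{g_j(v_0)}{f(v_0)}=\frac{\mathbb E\,\Phi_j}{|F|},\qquad \mathbb E\,\frac{b_j(v_0)}{f(v_0)}=\frac{\Phi_{j+1}}{|F|}.$$

Partition $\Sigma^j$ into at most $W$ chains, ordering words by their $H$-traces under $\le_c$. Split each chain according to the interval $[(1+1/T)^a,(1+1/T)^{a+1})$ that contains $f(v)$. Since $(1+1/T)^T\ge2$, the words with $f(v)>0$ fall into at most $WT\beta$ groups.

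List the draws $v_0,\dots,v_K$ in each group in increasing chain order. Let $g^{(i)}$ be the value of $g_j(v_i)$ when the other $K$ draws are used as $Y_j$. If $v_i$ is first in its group, then $g^{(i)}/f(v_i)\le1$. Otherwise let $v_p$ be its immediate predecessor. Then
$$\frac{g^{(i)}}{f(v_i)}\le\frac{b_j(v_p)}{f(v_i)}\le\Big(1+\frac1T\Big)\frac{b_j(v_p)}{f(v_p)}.$$
Each draw is the immediate predecessor of at most one other. Summing over $i$ gives
$$\sum_{i=0}^K\frac{g^{(i)}}{f(v_i)}\le WT\beta+\Big(1+\frac1T\Big)\sum_{i=0}^K\frac{b_j(v_i)}{f(v_i)}.$$
By symmetry, the terms on the left all have the same expectation. Therefore
$$\mathbb E\,\Phi_j\le\Big(1+\frac1T\Big)\Phi_{j+1}+\frac{WT\beta}{K+1}|F|\le\Big(1+\frac1T\Big)\Phi_{j+1}+\frac{|F|}{400T}.$$

Now remove the conditioning and iterate. Since $\Phi_T\le|F|/400$ and $(1+1/T)^T<3$,
$$\mathbb E\,\Phi_1\le3\Big(\frac{|F|}{400}+\frac{|F|}{400}\Big)<\frac{|F|}{64}.$$
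Markov's inequality completes the proof. ∎

**Lemma 4.3.** *Given a sampler for a task of width at most $W$ and an admissible $H$, the procedure repair efficiently computes an admissible $H'$ with $|H'|\le|H|+\beta TK$, such that at least $|F(H')|/400$ errors of $H'$ are stuck.*

*Proof.* By Hoeffding's inequality, polynomially many samples make all empirical frequencies in Algorithm 2 accurate to within $1/(20m)$, except with total probability $\delta/2$. Assume that they are.

If step 3 returns $G$, the true share of $F(G)$ is at most $3/10$, so $|F(G)|\le|F|/2$. Hence $H$ is replaced at most $\beta$ times, and each replacement adds at most $TK$ states. If step 3 does not return, the share exceeds $1/5$, so $|F(G)|>|F|/4$.

Suppose that the plan of Lemma 4.2 exists. We show that *improve* returns a transducer. Its invariant is that all sound jumps are allowed and $\lambda\le\kappa$. The invariant gives $\Lambda\le|F|/16$, so in step 4 we have $|F(G)|>4\Lambda$.

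Forbidding a refuted jump preserves the invariant, by Claim 3.2. Suppose instead that step 4 raises $\lambda(e)$. Let $p(e)$ be the fraction of $F(G)$ that exits at $e$ without refuting a jump. No sample refuted a jump, so $\hat p(e)$ is the empirical value of $p(e)$. Thus
$$p(e)\ge\frac{n_\pi(e)\lambda(e)}{2\Lambda}+\frac1{4m}.$$
Claim 3.2 gives $n_\pi(e)\kappa(e)\ge p(e)|F(G)|>0$. So $n_\pi(e)>0$ and $\kappa(e)\ge1$. If $\lambda(e)>0$, then $\Lambda>0$, and
$$n_\pi(e)\kappa(e)\ge n_\pi(e)\lambda(e)\,\frac{|F(G)|}{2\Lambda}\ge2\,n_\pi(e)\lambda(e).$$
In both cases the new weight is at most $\kappa(e)$.

There are at most $mK$ jumps. Since $\kappa<2^\beta$, each weight is raised at most $\beta$ times. Every iteration that does not return forbids a jump or raises a weight, so some iteration returns.

By Lemma 4.2, if fewer than $|F|/400$ errors are stuck, each call draws suitable nodes with probability at least $3/4$. So *repair* stops at such an $H$ with probability at most $\delta/2$ in total. ∎

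From here on, $U$ is receptive and $k\ge w$.

**Lemma 4.4.** *The procedure complete efficiently computes a transducer $\hat P$ that has every trace of $P$ and satisfies the following.*

- *If $\tau(P)>T$, then $\tau(\hat P)>T$.*
- *Otherwise $\tau(\hat P)=\tau(P)$ and $|X(P)|\ge|X(\hat P)|/400$.*

*Proof.* We check the width of the $j$-th task, provide its sampler, and identify its stuck errors.

Group the words of a given length $i<j$ by the state that $P$ reaches on their inputs, with one more group for "undefined". Within a group, $\overline{xz}=\bar xz'$, where $z'$ depends only on the group and on $z$. So $\bar x\sqsubseteq\bar y$ implies $x\le_c y$. A word with $\bar x\notin U$ has the empty residual and lies below the rest of its group. The width is therefore at most $w(|P|+1)$.

To sample for $G$ and $H$, conjecture $\bar G\cup\bar H$. An answer shorter than $j$, padded to length $j$, has score $\infty$ for one of them. If the answer is *true* or is longer than $j$, there are no errors. An answer of length $j$ is uniform in $F(G)\cup F(H)$. In that case choose one of the two sets at random, keep the answer if it belongs to that set, and otherwise repeat. The result is uniform in the disjoint union.

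Let $v$ be an error of an admissible $G$. If $P(v)$ is undefined, the last output is not overwritten, and receptiveness provides a safe one. If $P(v)$ is defined, the last output is overwritten and $v$ is stuck. So the stuck errors are exactly the words $v\in\Sigma^j$ with $P(v)$ defined and outside $U$.

Every transducer is admissible for the first task. A transducer that is admissible and has no errors for one task is admissible for the next. If errors never remain, then $\tau(P)\ge\tau(\hat P)>T$. If errors remain at $j$, then $\tau(\hat P)=j$, and by Lemma 4.3 at least a $1/400$ fraction of $X(\hat P)$ is stuck. Hence $\tau(P)=j$, and these stuck words form $X(P)$. ∎

**Lemma 4.5.** *Let $\tau=\min(\tau(P_1),\tau(P_2))$. The procedure probe is efficient. It returns safe if $\tau>T$. Otherwise it returns a uniform pair $(i,v)$ such that $\tau(P_i)=\tau$ and $v\in X(P_i)$.*

*Proof.* If $\tau>T$, both completions are safe for $T$ steps. Otherwise $\tau(\hat P_1\cup\hat P_2)=\tau$, by Lemma 4.4. Each trial then produces every required pair with the same probability, and produces some pair with probability at least $1/800$. ∎

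**Lemma 4.6.** *The procedure descend is efficient. It returns none if $Z_L=\emptyset$, and otherwise a uniform word of the first non-empty $Z_s$.*

*Proof.* Consider two words of the same length $i<t$, with inputs $v$ and $v'$. If these inputs lead $B$ to the same state and $B(v)\sqsubseteq B(v')$, the first word is $\le_c$ the second. So each task has width at most $w|B|$.

For a transducer $G$ with outputs in $\Delta$, build a partial transducer $P_G$ of polynomial size. For $t$ steps it runs $B$ and $G$ together and emits the outputs of $B$. If the $t$-th output of $G$ is $a$, it then follows $z_a$, and is undefined on all other inputs.

The call $\mathit{probe}(P_G,P_H,t+s)$ gives a sampler for the $s$-th task. An answer shorter than $t+s$ exhibits score $\infty$. If the answer has length $t+s$, both transducers are admissible, and keeping the first $t$ inputs is a bijection from the possible answers onto $F(G)\sqcup F(H)$. The answer *safe* means that there are no errors.

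Every transducer is admissible for the first task, because $\tau(B)>t$. As before, having no errors gives admissibility for the next task. For an admissible $G$, the stuck errors are exactly the words of $Z_s$. By Lemma 4.3, errors remain after *repair* precisely when $Z_s\ne\emptyset$. In that case $Z_s$ makes up at least a $1/400$ fraction of them, and rejection sampling returns a uniform element. ∎

We can now bound the size of the table. This is where the depth is used.

**Lemma 4.7.** *Suppose that $k\ge w,d$ and that the subroutines are exact. Then every row in Algorithm 1 has length less than $d$. The expected number of rows added is at most $2Q$, where*
$$Q=dw\big(\lceil d\log_2|\Sigma|\rceil+1\big).$$

*Proof.* Lemma 4.4 gives $\tau(B)>k\ge d$. We claim that there is $t^*<d$ such that every $v\in\Sigma^{t^*+1}$ has a shorter $v'$ with $B(v')\sqsubseteq B(v)$. Otherwise, for each $t=1,\dots,d$, choose a word $v_t$ of length $t$ that has no such $v'$. Then $\epsilon,B(v_1),\dots,B(v_d)$ contradicts the definition of $d$.

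We show by induction that all rows have length at most $t^*$. The uncovered word $v$ of step 2 has length at most $t^*+1$, and $B(v)z_r\notin U$ for every row $r$. If $|v|\le t^*$, the call with $t=|v|$ would return a word. Otherwise take $v'$ as above. Then $B(v')z_r\notin U$ for every row $r$. In particular $v'\ne\epsilon$, since $\epsilon$ is a row, and the call with $t=|v'|$ would return a word. In both cases the row that is added has length at most $t^*$.

For each $1\le t\le t^*$, fix a partition of $\Sigma^t$ into at most $w$ chains, ordering words by their $B$-traces under $\sqsubseteq$. List each chain in increasing order. Let $\rho$ be the number of words in a chain that precede its first row, or the size of the chain if it has no row. The numbers $\rho$ never increase. Their binary lengths sum to at most $Q$, where $0$ has length $0$.

A new row is uniform in some set $Z_s$. This set is downward closed. It contains no row $r$, because $B(r)z_r\in U$. It therefore meets each chain in an initial segment of some size $y\le\rho$.

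Condition on the chain that receives the new row. The new value of its $\rho$ is uniform in $\{0,\dots,y-1\}$. With probability at least $1/2$ it is less than half the old value, and so its binary length drops. This can happen at most $Q$ times, which gives the bound. ∎

**Theorem 4.8.** *Let $U$ be a receptive target with finite width $w$ and finite depth $d$. Suppose that conjectures are answered by uniformly random shortest counterexamples. The learner, which knows only the alphabets, terminates with probability $1$ and returns a transducer with at most $w$ states, all of whose traces are in $U$. Its expected running time and number of queries are polynomial in $w$, $d$, $\ell$, $|\Sigma|$ and $|\Gamma|$.*

*Proof.* A transducer is returned only after the teacher has accepted it. The states of an extracted transducer do not cover one another, so their $B$-traces form a $\sqsubseteq$-antichain in $U$. There are thus at most $w$ states. Both facts hold for every $k$, whether or not the subroutines err.

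Let $k\ge w,d,\ell$, and assume first that the subroutines are exact. By Lemma 4.7, no run is abandoned because of a trace outside $U$, and with probability at least $3/4$ there are never more than $N=8Q+1$ rows. By Claim 3.1, each rejected candidate destroys the covering between a row and a word of $\{\epsilon\}\cup R\Sigma$. Columns are never removed, so this covering never returns. Hence at most $N(N|\Sigma|+1)$ candidates are rejected, and each column has length at most $\ell$.

So the algorithm succeeds after polynomially many subroutine calls, on arguments of polynomial size. Choose their error bounds to sum to at most $1/4$. There is then a fixed polynomial $p$ such that the run with parameter $k$ succeeds within time $p(k,|\Sigma|,|\Gamma|)$ with probability at least $1/2$. Use $p$ as the time limit. Beyond $\max(w,d,\ell)$, the probability of reaching the next value of $k$ decreases geometrically, so the expected total time is polynomial. ∎

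For a bounded horizon, the width alone is enough.

**Corollary 4.9.** *For a receptive target of width $w$ and the same teacher, a transducer that is safe for $T$ steps can be found in expected time polynomial in $w$, $T$, $|\Sigma|$ and $|\Gamma|$.*

*Proof.* Run $\mathit{complete}(P_0,T)$ with $\delta=1/2$ for $k=1,2,\dots$, with polynomial time limits. Check each result by a conjecture query. ∎

The randomness can also be moved from the teacher to the learner. Fix a binary encoding of $\Sigma$. A conjecture with a *parity assumption* also specifies a length $n$ and a system of linear equations over $\mathrm{GF}(2)$ on the bits of an input word of length $n$. The teacher returns an arbitrary violating input that satisfies the system, or reports that there is none. This is a bounded model checking query with XOR constraints.

**Corollary 4.10.** *Theorem 4.8 also holds with adversarial counterexamples, if conjectures with parity assumptions are available in addition to the ordinary ones.*

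*Proof.* An ordinary query decides whether $\tau(S)=\infty$. Queries with no equations find $\tau(S)$, or show that it exceeds the length that the learner would read. It remains to sample from $X=X(S)\subseteq\{0,1\}^N$, which we do by isolation [21].

Given a system and a solution in $X$, a further $N$ queries decide whether this solution is the only one: for each bit, ask for a solution that differs in that bit. Fix $\eta\le1/2$. For $j=N+\lceil\log_2(1/\eta)\rceil$ down to $1$, try $\lceil4\eta^{-1}\ln(1/\eta)\rceil$ random systems of $j$ affine equations. Return the first unique solution found.

Let $j_0=\lceil\log_2(|X|/\eta)\rceil$. For $j\ge j_0$, pairwise independence shows that each word of $X$ is the unique solution with probability between $(1-\eta)2^{-j}$ and $2^{-j}$. A word returned at such a $j$ is therefore within distance $\eta$ of uniform. At $j=j_0$ each trial succeeds with probability at least $\eta/4$, so all of them fail with probability at most $\eta$. The total distance is at most $2\eta$.

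Take $\eta=1/(16p)$, with $p$ the time limit of the current run. Each run with $k\ge w,d,\ell$ then succeeds with probability at least $3/8$, which suffices. ∎

## 5 Lower Bounds

The targets covered by Theorem 4.8 cannot in general be identified, or even written down, in polynomial time.

**Proposition 5.1.** *For every $n\ge1$ there are $2^{2^n}$ receptive targets over binary alphabets with $w,d\le2n$ and $\ell\le4n^2$. Each has rank at least $2^{n-1}$.*

*Proof.* Fix a set $A$ of $n$-bit numbers. Divide time into periods of $2n$ steps, in which the inputs spell two $n$-bit numbers $x$ and $y$. The last output of a period must be $0$ if $y<x$, or if $y=x$ and $x\in A$. There are no other constraints. These targets are receptive, and different sets $A$ give different targets.

During the first half of a period, a numerically larger prefix of $x$ gives a smaller residual. During the second half, the constrained completions of $y$ form an initial segment of the numerical order. So the residuals at each position of the period form a chain, and $w\le2n$. Periodicity gives $d\le2n$ and $\ell\le2nw$. Distinct even values of $x$ have distinct residuals. ∎

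Receptiveness cannot be dropped, and the width cannot be replaced by the size of the smallest implementation. Both facts follow from the usual hidden-word argument [2].

**Proposition 5.2.** *For every $n\ge1$ there are two families of targets over binary alphabets, in which every target contains a transducer with $n+1$ states, such that:*

1. *in the first family, every target has rank $O(n)$;*
2. *in the second family, every target is receptive and has $d,\ell\le3n$.*

*Consider a learner that asks at most $q$ queries of the kinds in Section 3.1, and uses only transducers with fewer than $2^n$ states. Each family has a target on which it succeeds with probability at most $(q+1)2^{-n}$.*

*Proof.* Let $U_*$ allow anything for $n$ steps and then require a language $V$. In the first family, $V$ says that the first output equals the second input. In the second, $V$ says that outputs $n+1,\dots,2n$ repeat inputs $1,\dots,n$. For $s\in\{0,1\}^n$, let $U_s$ be $U_*$ together with all bi-words whose outputs start with $s$. The targets $U_s$ have the stated properties. No transducer with fewer than $2^n$ states is contained in $U_*$.

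Run the learner against $U_*$, treating its final answer as one more conjecture. Each membership query, and one violating trace chosen for each counterexample, involves at most one output prefix of length $n$. A uniform $s$ equals one of these prefixes with probability at most $(q+1)2^{-n}$.

Couple the teachers for $U_*$ and $U_s$ as follows: for each query, order the words of each length at random, and return the first shortest counterexample. Since $U_*\subseteq U_s$, the two teachers give the same answers whenever $s$ is none of the prefixes above. In that event the final answer is wrong for $U_s$. ∎

## 6 Discussion

For receptive safety targets, and a teacher that returns random shortest counterexamples or accepts parity assumptions, synthesis from queries does not require learning the specification. Its cost is polynomial in the counterexample length and in the two quantities that govern an antichain algorithm with full knowledge of the order. This covers targets of exponential or infinite rank, with any number of conflicting implementations. The degree of our polynomial is high, and we have not implemented the algorithm.

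Two questions remain. First, we do not know whether Theorem 4.8 holds for adversarial counterexamples without parity assumptions, which is the conjecture query of [4]. Second, the depth can be large even when the width is small, for instance when a large initial charge drains slowly and is never reset. Corollary 4.9 avoids the depth for bounded horizons. Whether it can be avoided for unbounded executions is open.
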